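# Structured convex minimization with a tall dense matrix in $\tilde O(\epsilon^{-1/2})$ passes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimization of $F(Ax)$ over the unit Euclidean ball, where $A$ is a dense $m\times n$ matrix with $\|A\|\le1$, and $F$ is any convex 1-Lipschitz function whose smoothed gradient is computable in linear time. For this class, the smoothing technique guarantees accuracy $\epsilon$ at the cost of $O(1/\epsilon)$ passes over $A$, with either gradient or coordinate steps. We present a randomized method with nearly linear memory and arithmetic cost $\tilde O(mn\epsilon^{-1/2}+m\epsilon^{-7/2}+n^2\epsilon^{-5})$. For $n\ge\epsilon^{-3}$ and $m\ge n\epsilon^{-9/2}$, this amounts to $\tilde O(\epsilon^{-1/2})$ passes. We also prove a matching lower bound for randomized methods that have $\tilde O(m)$ bits of memory and call the first-order oracle of $F$ at $\mathrm{poly}(\epsilon^{-1}\ln m)$ points of finite precision. If $n$ and $m/n$ exceed sufficiently large powers of $\epsilon^{-1}\ln m$, every such method must read $\tilde\Omega(mn\epsilon^{-1/2})$ matrix entries.

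**Keywords:** convex optimization, smoothing technique, dense data, arithmetic complexity, time-space lower bounds

## 1 Introduction

**Motivation.** Consider the problem

$$f_*=\min_{x\in X}F(Ax),\qquad X=\{x\in\mathbb R^n:\|x\|\le1\},\tag{1.1}$$

where $A$ is a dense $m\times n$ matrix with $\|A\|\le1$, and $F:\mathbb R^m\to\mathbb R$ is convex and 1-Lipschitz. Other values of the three constants only rescale the accuracy $\epsilon$. The smoothing technique [19] replaces $F$ by

$$F_\mu(s)=\max_u\left\{\langle s,u\rangle-F^*(u)-\tfrac\mu2\|u\|^2\right\}=\min_y\left\{F(y)+\tfrac1{2\mu}\|y-s\|^2\right\}.\tag{1.2}$$

If $\nabla F_\mu$ is computable in $O(m)$ operations, the Fast Gradient Method (FGM) solves (1.1) in

$$O\left(mn/\epsilon\right)\tag{1.3}$$

operations. In high dimension, no deterministic method that sees $A$ only through matrix-vector products can use fewer than $\Omega(1/\epsilon)$ of them [18].

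Nesterov and Stich [20] showed that counting products does not settle the running time. Their Accelerated Coordinate Descent Method (ACDM) updates $Ax$ one column at a time, and for the unconstrained version of (1.1) it needs

$$O\Big(\frac{m+n}{\epsilon}\sum_{i=1}^n\|Ae_i\|\Big)\tag{1.4}$$

operations. This is a large gain when the columns are short. For orthonormal columns, however, (1.4) coincides with (1.3), and so does the bound for variance reduction [7]. Much better bounds are known for special functions $F$, as in regression [9] and matrix games [6, 14]. We know of no published improvement of (1.3) on the whole class.

In this paper we show that every problem (1.1) with such a linear-time oracle can be solved in

$$\tilde O\left(mn\,\epsilon^{-1/2}+m\,\epsilon^{-7/2}+n^2\epsilon^{-5}\right)\tag{1.5}$$

operations. For large tall matrices, the number of passes over the data drops to the *square root* of the classical one. No separability of $F$ is needed.

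Our second result is that the exponent $1/2$ cannot be improved by methods with nearly linear memory and a moderate number of finite-precision oracle calls (up to about $\epsilon\sqrt n$). The method may read single entries of $A$ adaptively and may perform arbitrary computations. The known bounds for scalar oracles [10] and for limited memory [16, 17] count oracle calls. Ours counts accesses to an explicitly given matrix, and it exceeds the size of this matrix by a polynomial factor.

The method uses several known tools: the proximal method of multipliers [22], anchoring [13], randomized smoothing [11], the proximal average [3], and dithered rounding [12]. The idea of charging the maintenance of $Ax$ to the length of the trajectory comes from [6]. The lower bound combines a chain of hidden vectors [24], a wall function [5], and the counting argument of Borodin and Cook [4], which was applied to matrix products in [1, 8].

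**Contents.** In Section 2 we present the method and prove (1.5). Only $\tilde O(\epsilon^{-1/2})$ products $Ax$ are computed exactly. All others are rounded to a coarse random lattice, and most of their entries can be found without reading the whole row. In Section 3 we prove the lower bound. Section 4 lists the limitations of both results.

**Notation.** Vector norms are Euclidean, $\|A\|$ is the spectral norm, and $\|A\|_F$ is the Frobenius norm. We denote by $A_j$ the $j$th row of $A$, by $\pi$ the projection onto $X$, and by $P_{\mathcal L}$ the orthogonal projector onto a subspace $\mathcal L$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\ln(mn/\epsilon)$. "With high probability" (w.h.p.) means that the failure probability is at most an arbitrarily large fixed power of $\epsilon/(mn)$.

We use the following standard facts [21, 23].

- **(P1)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2L^2}$. The singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$.
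- **(P2)** If $v$ is uniform on the unit sphere of $\mathbb R^d$ and $\dim\mathcal L=l$, then $\Pr(\|P_{\mathcal L}v\|>\sqrt{l/d}+t)\le2e^{-cdt^2}$ for an absolute constant $c>0$.
- **(P3)** The average of $I$ independent copies of a random vector of norm at most $B$ is within $tB/\sqrt I$ of its mean with probability at least $1-2e^{-t^2/8}$.
- **(P4)** A $d$-dimensional ball of radius $R$ contains a $\delta$-net with at most $(1+2R/\delta)^d$ points.

Finally, conditioning a Gaussian vector on adaptively chosen linear measurements gives the same law as conditioning on the realized measurements, treated as fixed.

## 2 Lazy proximal method

### 2.1 The scheme

Let $\epsilon\in(0,\frac12)$, and let $K\ge8$ be the smallest power of two with $K^2\ge4/\epsilon$. Define

$$\mu=\tfrac1K,\quad\beta=1-\tfrac1K,\quad h=K^{-3/2}m^{-1/2},\quad\eta=K^{-3},\quad N=\lceil3K\ln K\rceil .$$

Note that $\mu$ is of order $\sqrt\epsilon$, which is much larger than the usual smoothing parameter. For $e$ uniform in the cube $[-\frac h2,\frac h2]^m$, put

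$$\Phi(s)=\mathbb E\,F_\mu(s+e).$$

This function is convex and 1-Lipschitz, and its gradient is $K$-Lipschitz. For $\gamma>0$, define the map $J_\gamma(\bar x,\bar u)=(x^+,u^+)$ by

$$x^+=\arg\min_{x\in X}\left\{\Phi(Ax+\mu\bar u)+\tfrac\gamma2\|x-\bar x\|^2\right\},\qquad u^+=\nabla\Phi(Ax^++\mu\bar u).\tag{2.1}$$

We write $z=(x,u)\in\mathbb R^n\times\mathbb R^m$.

> **Method LPM** (2.2)
>
> 1. Set $z=0$.
> 2. For $\gamma=K,\frac K2,\dots,\frac1K$, run one *phase*. Set $z_{-1}=z_0=z$, and for $t=0,\dots,N-1$ iterate:
>
>    a) Form the prediction $\hat x_t=\pi\big(x_t+\beta(x_t-x_{t-1})\big)$.
>
>    b) Starting from $\hat x_t$, find $z_{t+1}\in X\times\mathbb R^m$ with $\|z_{t+1}-J_\gamma(\beta z_t)\|\le\eta$.
>
>    At the end of the phase, set $z=z_N$.
> 3. Return the $x$-part of $z$.

Step b) is implemented in Section 2.3.

**Theorem 1** *Assume that $\nabla F_\mu$ is computable in $O(m)$ operations for every $\mu>0$. Then a point $x\in X$ with $F(Ax)\le f_*+\epsilon$ can be found w.h.p. within the number of operations (1.5). The computation uses $\tilde O(\epsilon^{-7/2})$ oracle calls, and it stores $\tilde O(m+n)$ numbers in addition to the read-only matrix $A$.*

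First we show that the predictions are accurate. Let $D_t$ be the distance from $\hat x_t$ to the $x$-part of $J_\gamma(\beta z_t)$.

**Lemma 1** *Method (2.2) returns an $\epsilon$-solution of (1.1). The sum of $D_t$ over all steps of all phases is $\tilde O(K^{-1/2})$.*

**Proof:** Since $\mathbb Ee=0$ and $\mathbb E\|e\|^2\le K^{-3}$, we have $F_\mu\le\Phi\le F_\mu+K^{-2}$. The conjugate $\Phi^*$ is $\mu$-strongly convex. Hence $\psi=\Phi^*-\frac\mu2\|\cdot\|^2$ is convex, and $F^*-K^{-2}\le\psi\le F^*$. Thus $\operatorname{dom}\psi$ lies in the unit ball, and

$$F\le\psi^*\le F+K^{-2}.\tag{2.3}$$

Consider the monotone operator $\mathcal M(x,u)=(A^Tu+\mathcal N_X(x),\ \partial\psi(u)-Ax)$, where $\mathcal N_X$ is the normal cone. Definition (2.1) is equivalent to

$$\big(\gamma(\bar x-x^+),\ \mu(\bar u-u^+)\big)\in\mathcal M(x^+,u^+).\tag{2.4}$$

Therefore $J_\gamma$ is firmly nonexpansive in the norm given by $\|z\|_\gamma^2=\|x\|^2+\frac\mu\gamma\|u\|^2\le\|z\|^2$. The map $\mathcal T_\gamma(z)=J_\gamma(\beta z)$ is a $\beta$-contraction. Denote its fixed point by $z^\gamma$.

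Suppose that a phase starts with

$$\|\mathcal T_\gamma(z_0)-z_0\|_\gamma\le2/K.\tag{2.5}$$

Let $z_t'=\mathcal T_\gamma^t(z_0)$ be the exact trajectory. Then $\|z_t-z_t'\|_\gamma\le K\eta=K^{-2}$ and $\|z_0-z^\gamma\|_\gamma\le2$. Consequently,

$$\|z_N-z^\gamma\|_\gamma\le K^{-2}+2\beta^N\le2K^{-2}.\tag{2.6}$$

For $\Delta_t=z_{t+1}'-z_t'$ and $t\ge1$, firm nonexpansiveness gives

$$\|\Delta_t\|_\gamma^2+\|\Delta_t-\beta\Delta_{t-1}\|_\gamma^2\le\beta^2\|\Delta_{t-1}\|_\gamma^2 .$$

Summing, we get $\sum_{t\ge1}\|\Delta_t-\beta\Delta_{t-1}\|_\gamma^2\le4K^{-2}$. Moreover, $D_0\le2/K$, and $D_t\le\|\Delta_t-\beta\Delta_{t-1}\|_\gamma+4K^{-2}$ for $t\ge1$. Hence, in this phase,

$$\sum_tD_t\le\frac2K+\frac{2\sqrt N}K+\frac{4N}{K^2}=\tilde O(K^{-1/2}).$$

There are $O(\ln K)$ phases.

Let us verify (2.5) by induction. In the first phase, $\gamma=K$, and $J_\gamma(0)=(x^+,u^+)$ has $\|u^+\|\le1$ and $\|x^+\|\le1/K$. This gives (2.5). For a later phase, let $z^{2\gamma}=(x,u)$. By (2.4),

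$$z^{2\gamma}=J_\gamma\big(\beta z^{2\gamma}-(x/K,0)\big),$$

so $\|\mathcal T_\gamma(z^{2\gamma})-z^{2\gamma}\|_\gamma\le1/K$. By (2.6) for the previous phase, $\|z_0-z^{2\gamma}\|_\gamma\le3K^{-2}$. Thus the left-hand side of (2.5) is at most $1/K+6K^{-2}\le2/K$.

In the last phase $\gamma=\mu$. By (2.4), the point $z^\mu=(x^\mu,u^\mu)$ is a saddle point of

$$\langle Ax,u\rangle-\psi(u)+\tfrac1{2K^2}\left(\|x\|^2-\|u\|^2\right)$$

on $X\times\operatorname{dom}\psi$. Hence $\psi^*(Ax^\mu)\le\min_{x\in X}\psi^*(Ax)+K^{-2}$. By (2.3) and (2.6), the error of the output is at most $4K^{-2}\le\epsilon$. □

### 2.2 Rounded matrix-vector products

Choose $\vartheta$ uniformly in $[0,h)^m$, and let $[s]$ be the point of the lattice $\vartheta+h\mathbb Z^m$ nearest to $s$. For each fixed $s$, the error $[s]-s$ is distributed exactly as $e$. Let $\Gamma\subset\mathbb R^n$ be a fixed finite set with $\ln|\Gamma|=\tilde O(n)$. We assume that the row norms $\|A_j\|$ are stored.

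**Lemma 2** *Let $d_0=0$, and let $d_1,\dots,d_I\in\Gamma$, $I=\tilde O(K)$, be revealed one by one. They may depend on $\vartheta$ and on the previous answers. Put $\ell=\sum_t\|d_t-d_{t-1}\|$. W.h.p., we can answer each $d_t$ by a vector within distance $\tilde O(h\sqrt n)$ of $[Ad_t]$, using memory $\tilde O(m+n)$ and*

$$\tilde O\left(n\sqrt m\,\ell/h+mI+n^2I^2\right)$$

*operations in total.*

**Proof:** A product $\langle A_j,d\rangle$ can be estimated by drawing $i$ with probability $d_i^2/\|d\|^2$ and returning $A_{ji}\|d\|^2/d_i$. This estimate is unbiased, with variance at most $\|A_j\|^2\|d\|^2$. Taking a median of means, or reading the whole row if that is cheaper, we get error $g$ w.h.p. at the cost

$$\tilde O\left(1+\min\{n,\ \|A_j\|^2\|d\|^2/g^2\}\right)\le\tilde O\left(1+\min\{n,\ \sqrt n\|A_j\|\|d\|/g\}\right).\tag{2.7}$$

Each estimate uses fresh randomness, so w.h.p. all of them are correct.

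For an integer $s\ge1$, let $p(s)$ be the largest power of two dividing $s$. Call $s$ *active* at time $t$ if $s\le t<s+p(s)$. At most $\Lambda=1+\log_2I$ indices are active at any time, and $d_t$ is the sum of the increments $d_s-d_{s-p(s)}$ over them. Let $\ell_s$ be the length of the path $\{d_t\}$ between the times $s-p(s)$ and $\min\{s+p(s),I\}$. For equal $p(s)$ these intervals do not overlap, so $\sum_s\ell_s\le\Lambda\ell$.

Call the numbers $\vartheta_j+h(\mathbb Z+\frac12)$ the *thresholds* of row $j$. Put $g_q=2^{-q}h$ for $q=0,\dots,\lceil\log_2m\rceil$. At time $t$, we treat row $j$ at the levels $q=0,1,\dots$ in turn. At level $q$, we estimate $\langle A_j,d_s-d_{s-p(s)}\rangle$ with error $g_q/\Lambda$ for each active $s$, and add the results. If the sum is farther than $g_q$ from all thresholds, or if $q$ is the last level, we round the sum and stop. The estimate with indices $(j,s,q)$ is computed when first needed and is kept while $s$ is active. This gives the memory bound.

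The answer in row $j$ can be wrong, by $h$, only if $\langle A_j,d_t\rangle$ is within $h/m$ of a threshold. For a fixed point of $\Gamma$ these events are independent over the rows, and their expected number is at most two. By Chernoff's bound, w.h.p. their number is $\tilde O(n)$ for all points of $\Gamma$ at once. This gives the required accuracy.

It remains to bound the cost. The estimate $(j,s,q)$ is needed only if $\langle A_j,d_t\rangle$ comes within $4g_q$ of a threshold while $s$ is active. Let $\chi_{jsq}$ be the indicator of this event. By (2.7), the cost is $\tilde O((m+n)I+Y)$, where

$$Y=\sum_{j,s,q}\chi_{jsq}\min\{n,\ \sqrt n\|A_j\|\ell_s/g_q\}.$$

Consider first a *fixed* path. Let $V_{js}$ be the total variation of $\langle A_j,d_t\rangle$ while $s$ is active. Then $\mathbb E\chi_{jsq}\le(V_{js}+8g_q)/h$. Moreover, $\sum_jV_{js}\le\sqrt m\,\ell_s$ and $\sum_j\|A_j\|\le\sqrt{mn}$. Therefore

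$$\mathbb EY\le\frac1h\sum_{j,s,q}\left(nV_{js}+8\sqrt n\|A_j\|\ell_s\right)=\tilde O(n\sqrt m\,\ell/h).$$

The contributions of different rows to $Y$ are independent and bounded by $B=\tilde O(nI)$. Hence $\Pr(Y>2\mathbb EY+B\tau)\le e^{-\tau}$. Taking $\tau=\tilde O(nI)$, we get this bound for all $|\Gamma|^I$ paths at once, and so for the adaptive one. □

### 2.3 Cost of one proximal step

The rounding perturbs the gradient $\nabla F_\mu$ considerably. However, the method needs only $n$ linear functions of this gradient, and for $m\gg n$ they are concentrated.

**Lemma 3** *Let $m\ge nK^7\ln^C(mn/\epsilon)$ for a sufficiently large absolute constant $C$. Then step b) of (2.2) can be performed w.h.p. with $\tilde O(K^6)$ oracle calls, memory $\tilde O(m)$, and*

$$\tilde O\left(mn(1+K^{3/2}D_t)+mK^6+n^2K^9\right)$$

*operations.*

**Proof:** Let $(\bar x,\bar u)=\beta z_t$. Denote by $\varphi$ the objective in (2.1), and put $u(x)=\nabla\Phi(Ax+\mu\bar u)$. The gradient $\nabla\varphi(x)=A^Tu(x)+\gamma(x-\bar x)$ is $2K$-Lipschitz. Since $x^+$ is optimal, $\gamma\ge1/K$, and $\nabla\Phi$ is $K$-Lipschitz, we have

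$$\|x-x^+\|^2+\|u(x)-u^+\|^2\le2K\big(\varphi(x)-\varphi(x^+)\big),\qquad x\in X.\tag{2.8}$$

*Inexact gradients.* Put $\zeta=\eta/(40K)$. We compute $b=A\hat x_t+\mu\bar u$ exactly and draw a fresh shift $\vartheta$. Let $\Gamma$ be the part of the grid $\frac{\zeta}{8K\sqrt n}\mathbb Z^n$ in the ball of radius 3.

For fixed $d\in\Gamma$, the mean of $\nabla F_\mu(b+[Ad])$ is $\nabla\Phi(b+Ad)$. For a unit vector $y\in\mathbb R^n$, the function $e\mapsto\langle Ay,\nabla F_\mu(b+Ad+e)\rangle$ is $K$-Lipschitz, and $e$ is an $h$-Lipschitz image of a standard Gaussian vector. We apply (P1) and take a union bound over $\Gamma$ and a $\frac12$-net of vectors $y$. W.h.p.,

$$\max_{d\in\Gamma}\big\|A^T\nabla F_\mu(b+[Ad])-A^T\nabla\Phi(b+Ad)\big\|\le\tilde O(Kh\sqrt n).\tag{2.9}$$

Since $Kh\sqrt n=\sqrt{n/(Km)}$, the assumption on $m$ makes this at most $\zeta/8$.

Given $x\in X$, we round $x-\hat x_t$ to $d\in\Gamma$, approximate $[Ad]$ by Lemma 2, add $b$, and call the oracle. Let $\tilde u$ be its answer. The grid, Lemma 2, and (2.9) each contribute at most $\zeta/8$ to $\|A^T\tilde u-A^Tu(x)\|$.

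To estimate $A^T\tilde u$, we draw rows with probabilities $p_j$ proportional to $|\tilde u_j|\|A_j\|$ and average the vectors $\tilde u_jA_j/p_j$. Their norms are at most $\|\tilde u\|\|A\|_F\le\sqrt n$. By (P3), $\tilde O(nK^8)$ samples give error $\zeta/8$. Thus we obtain $\tilde\nabla\varphi(x)$ within $\zeta/2$ of $\nabla\varphi(x)$. Apart from the work in Lemma 2, this costs $\tilde O(m+n^2K^8)$.

*Inner method.* We use the following variant of FGM (see [2]), with local notation for its iterates. Put $\alpha_i=\frac i{4K}$, $B_i=\sum_{l\le i}\alpha_l$, and $\tau_i=\alpha_i/B_i=\frac2{i+1}$. Starting from $v_0=x_0\in X$, for $i=1,\dots,12K$ set

$$y_i=(1-\tau_i)x_{i-1}+\tau_iv_{i-1},\quad v_i=\pi\big(v_{i-1}-\alpha_i\tilde\nabla\varphi(y_i)\big),\quad x_i=(1-\tau_i)x_{i-1}+\tau_iv_i .$$

Let $\delta_i=\varphi(x_i)-\varphi(x^+)$. Since $2K\alpha_i^2\le B_i$, smoothness and convexity give

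$$B_i\delta_i\le B_{i-1}\delta_{i-1}+\alpha_i\langle\nabla\varphi(y_i),v_i-x^+\rangle+\tfrac12\|v_i-v_{i-1}\|^2 .$$

By the optimality condition for the projection,

$$B_i\delta_i+\tfrac12\|v_i-x^+\|^2\le B_{i-1}\delta_{i-1}+\tfrac12\|v_{i-1}-x^+\|^2+\alpha_i\zeta\|v_i-x^+\|.$$

Put $D=\|x_0-x^+\|$ and $V=\max_i\|v_i-x^+\|$. Note that $18K\le B_{12K}\le20K$. Summing the last inequalities, we get $V^2\le D^2+\eta V$. Hence

$$V\le D+\eta,\qquad2K\delta_{12K}\le\tfrac1{18}(D+\eta)^2.\tag{2.10}$$

All iterates lie within $D+\eta$ of $x^+$. Therefore $\|y_i-x_{i-1}\|+\|x_i-y_i\|\le4\tau_i(D+\eta)$, and the path of this run has length $\tilde O(D+\eta)$. By (2.8) and (2.10), the run replaces $D$ by at most $(D+\eta)/4$.

We start from $\hat x_t$ and make $O(\ln K)$ consecutive runs, so that the last one starts with $D\le\eta$. Its output $x$ satisfies $\|(x,u(x))-(x^+,u^+)\|\le\eta/2$. In total there are $\tilde O(K)$ test points, and the corresponding path in $\Gamma$ has length $\tilde O(D_t+\eta)$. Since $\sqrt m/h=mK^{3/2}$, the work in Lemma 2 is within the claimed bound.

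Finally, we compute $Ax$ exactly and average $\nabla F_\mu(Ax+\mu\bar u+e)$ over $\tilde O(K^6)$ independent samples of $e$. By (P3), this gives $u(x)$ with error $\eta/4$. □

**Proof of Theorem 1:** If $m$ satisfies the assumption of Lemma 3, we run (2.2). It makes $\tilde O(K)$ steps. By Lemmas 1 and 3, it needs $\tilde O(K^7)$ oracle calls and $\tilde O(mnK+mK^7+n^2K^{10})$ operations. Otherwise, we use the standard smoothing technique, whose cost (1.3) is then $\tilde O(n^2K^9)$. □

**Remark 1** *All steps above tolerate additional errors that are inverse polynomial in $mn/\epsilon$. Hence fixed-point numbers with $O(\ln(mn/\epsilon))$ bits suffice. If only subgradients of $F$ are available, then $O(K^8)$ subgradient steps for the strongly convex minimization problem in (1.2) give $\nabla F_\mu$ with error $\zeta/8$. This changes the number of calls and the second term of (1.5), but not the bound on the number of entries read.*

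## 3 Lower complexity bound

### 3.1 Methods with limited memory

For positive integers $w$ and $T$, a *$(w,T)$-method* has at most $2^{wm}$ memory states. Its program may depend on a random seed, which is not counted as memory. In each state, the program prescribes one of three actions:

- read one entry of the matrix;
- call the oracle $(F(s),\nabla F(s))$ at a point $s$ with coordinates in $2^{-w}\mathbb Z\cap[-2^w,2^w]$;
- stop and return a point of $X$.

The next state is an arbitrary measurable function of the current state and the exact answer. The method makes at most $T$ calls. Repeated readings of an entry are counted separately.

**Theorem 2** *There exist absolute constants $c,C>0$ with the following property. Let $\epsilon\le c$, $w\ge\ln m$, and*

$$n\ge CwT^2\epsilon^{-2},\qquad m\ge Cn\epsilon^{-2}.\tag{3.1}$$

*Suppose that a $(w,T)$-method finds an $\epsilon$-solution with probability at least $\frac23$ for every problem (1.1) in which $\nabla F$ is $\frac1\epsilon$-Lipschitz. Then, in the worst case, it reads at least $c\,mn/(w\sqrt\epsilon)$ entries of the matrix.*

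By Remark 1, the method of Theorem 1, stopped if it exceeds its budget, is a $(w,T)$-method with $w$ polylogarithmic in $m$ and $T$ polynomial in $\epsilon^{-1}\ln m$. This gives the following consequence.

**Corollary 1** *For these $w$ and $T$, let $\epsilon\le c$, and let $n$ and $m/n$ exceed a sufficiently large fixed power of $\epsilon^{-1}\ln m$. Then the optimal number of entries read by a $(w,T)$-method is $mn\epsilon^{-1/2}$, up to logarithmic factors.*

The rest of this section proves Theorem 2. We build a chain of $k\asymp\epsilon^{-1/2}$ links. To pass link $j$, the method has to approximate a product $A\xi$ with $\xi$ correlated with a fresh random direction $v_j$. A limited memory cannot prepare such products in advance. The notation is independent of Section 2.

### 3.2 The hard problem

By Kashin's theorem [15], there is a subspace $E\subset\mathbb R^n$ of dimension $\lfloor n/2\rfloor$ on which $\|\xi\|_1\ge c_0\sqrt n\|\xi\|$, where $c_0>0$ is an absolute constant. Put $P=P_E$, $\delta_0=c_0^2/4$, and $C_0=2/c_0$.

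If $|J|\le\delta_0n$, then deleting the coordinates $J$ from $\xi\in E$ leaves a vector of norm at least $\|\xi\|/C_0$. Passing to the adjoint map, we get:

$$\text{every }\xi\in E\text{ equals }Py\text{ for some }y\text{ that vanishes on }J\text{ and has }\|y\|\le C_0\|\xi\|.\tag{3.2}$$

We choose large absolute constants in the order $C_1$, $C_2$, $C$. Let $k$ be the largest integer with $256\,C_2k^2<1/\epsilon$. Put

$$\lambda=C_2k,\qquad\rho=\frac1{8k},\qquad r=\rho\sqrt k,\qquad\theta=\frac1{4\sqrt k},\qquad p=\lfloor m/2\rfloor .$$

Draw $A\in\mathbb R^{m\times n}$ and $H\in\mathbb R^{p\times m}$ with joint density proportional to

$$\exp\left(-\tfrac m2\left(\|A\|_F^2+\|H\|_F^2+\lambda^2\|HAP\|_F^2\right)\right).$$

Both conditional laws are Gaussian. If $G$ and $G'$ have independent $N(0,\frac1m)$ entries, then

$$\begin{aligned}\text{given }H:&\quad A=(I+\lambda^2H^TH)^{-1/2}GP+G(I-P),\\ \text{given }A:&\quad H=G'\Sigma^{1/2},\qquad\Sigma=(I+\lambda^2APA^T)^{-1}.\end{aligned}$$

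By (P1), w.h.p.

$$\|A\|\le2,\quad\|H\|\le2,\quad\|\lambda HAP\|\le2,\quad\|A\xi\|\ge\tfrac12\|\xi\|\ \text{ for }\xi\in E.\tag{3.3}$$

For the last inequality, project $A\xi$ onto $\ker H$. With $M=PA^TAP$, it follows that on $E$

$$(1-4\lambda^{-2})I\preceq\lambda^2PA^T\Sigma AP=\lambda^2M(I+\lambda^2M)^{-1}\preceq I.\tag{3.4}$$

For $j=1,\dots,k$, draw independently $v_j$ uniform on the unit sphere of $E$, and $z_j,z_j'\sim N(0,\frac1mI_p)$. Define

$$c_j=\lambda HAv_j,\qquad a_j=c_j-z_j+\tfrac1\lambda z_j',\qquad b_j=c_j+z_j .$$

By (3.1), $\sqrt{\ln m/n}$ is a small multiple of $\lambda^{-2}$. Given $A$ and all $v_j$, the $p$ rows of the matrix with columns $c_j,z_j,z_j'$ are independent identically distributed Gaussian vectors. Hence, by (3.4) and (P2), w.h.p. the Gram matrix of these $3k$ columns differs from $\frac12I$ by $O(\lambda^{-2})$ in each entry. Thus, for large $C_2$, w.h.p. the following holds.

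$$\begin{gathered}\text{The Gram matrix of }\mathcal U=\{a_j,b_j\}_{j\le k}\text{ is entrywise within }\rho^2\text{ of }I,\\ \langle a_i,c_j\rangle\text{ and }\langle b_i,c_j\rangle\text{ are within }\rho^2\text{ of }\tfrac12\delta_{ij},\quad\text{and }\|z_j'\|\le1.\end{gathered}\tag{3.5}$$

For $\sigma\in\mathbb R^p$, define the *wall*

$$W(\sigma)=\min_t\Big\{\Big\|\sigma-\sum_{u\in\mathcal U}t_uu\Big\|+\rho\|t\|_1\Big\}=\max\big\{\langle y,\sigma\rangle:\|y\|\le1,\ |\langle u,y\rangle|\le\rho\ \ \forall u\in\mathcal U\big\},$$

and the *links* $\ell_1(\sigma)=\theta-\langle b_1,\sigma\rangle$ and $\ell_i(\sigma)=\langle a_{i-1}-b_i,\sigma\rangle$, $2\le i\le k$. Put

$$\Theta^j(\omega,\sigma)=\tau-r+\frac1{\sqrt k}\sum_{i\le j}\big(\ell_i(\sigma)-2\rho\tau\big)_+,\qquad\text{where }\tau=\max\{\omega,r\}.$$

Since $2\rho\sqrt k\le1$, this expression is nondecreasing in $\tau$. Hence $\Theta^j$ is convex and nondecreasing in $\omega$, and $\Psi(\sigma)=\Theta^k(W(\sigma),\sigma)$ is convex. By (3.5), $\Psi$ is 3-Lipschitz.

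Let $\Psi_\kappa$ be its envelope (1.2) with $\kappa=\frac1{144k}$, so that $\Psi-\frac1{32k}\le\Psi_\kappa\le\Psi$. Our problem has the matrix $\frac12A$ and the function

$$F(s)=\frac1{16\lambda}\Psi_\kappa(2\lambda Hs).$$

By (3.3), the matrix has norm at most one, $F$ is 1-Lipschitz, and $\nabla F$ has Lipschitz constant at most $144k\lambda\le1/\epsilon$.

**Lemma 4** *W.h.p., $f_*\le0$. If $x\in X$ is a function of $A$, $H$, and the triples $(v_j,z_j,z_j')$ with $j<k$, then w.h.p. $F(\frac12Ax)>\epsilon$.*

**Proof:** By (P2), the point $x_*=2\theta\sum_jv_j$ belongs to $X$ w.h.p. Let

$$\sigma_*=\lambda HAx_*=2\theta\sum_jc_j=\theta\sum_j(a_j+b_j)-\frac\theta\lambda\sum_jz_j' .$$

By (3.5), $W(\sigma_*)\le2k\theta\rho+k\theta/\lambda\le r$ and $|\ell_i(\sigma_*)|\le4k\theta\rho^2=\rho r$. Hence $\Psi(\sigma_*)=0$.

Now let $\sigma=\lambda HAx$ and $y=\sum_{j<k}(a_j-b_j)$. Then

$$\sum_i\ell_i(\sigma)=\theta+\langle y,\sigma\rangle-\langle b_k,\sigma\rangle .$$

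The vector $y$ is a centered Gaussian, independent of $(A,H)$, with covariance at most $\frac{5k}mI$. Therefore, w.h.p.,

$$|\langle y,\sigma\rangle|\le\lambda\|(HA)^Ty\|=O\big(\lambda\sqrt{kn/m}\big)\le\theta/4 .$$

The pair $(v_k,z_k)$ is independent of $(A,H,x)$. By (3.3) and (P2), w.h.p. $|\langle b_k,\sigma\rangle|=O(\lambda\sqrt{\ln m/n})\le\theta/4$. Thus

$$\Psi(\sigma)\ge\Theta^k(r,\sigma)\ge\frac1{\sqrt k}\Big(\frac\theta2-2\rho kr\Big)=\frac3{32k}.$$

Consequently, $F(\frac12Ax)\ge\frac1{256k\lambda}>\epsilon$. □

### 3.3 Truncated functions

At stage $j$, call the vectors of $\mathcal U_j=\{a_i\}_{i<j}\cup\{b_i\}_{i\le j}$ *visible*, and the other vectors of $\mathcal U$ *hidden*. Define $W^j$ as $W$, with $\mathcal U_j$ in place of $\mathcal U$. Put $\Psi^j(\sigma)=\Theta^j(W^j(\sigma),\sigma)$, and define $F^j$ from $\Psi^j$ as $F$ was defined from $\Psi$.

**Lemma 5** *For each $s$, there are two test vectors $y_1,y_2$, determined by $Hs$ and $\mathcal U_j$, with the following property. If (3.5) holds and*

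$$|\langle u,y_i\rangle|\le\rho\|y_i\|,\qquad i=1,2,\quad u\in\mathcal U\setminus\mathcal U_j,\tag{3.6}$$

*then $F(s)=F^j(s)$ and $\nabla F(s)=\nabla F^j(s)$.*

**Proof:** Let $\sigma$ be the minimizer in the definition of $\Psi^j_\kappa(2\lambda Hs)$, and let $g=(2\lambda Hs-\sigma)/\kappa\in\partial\Psi^j(\sigma)$. It suffices to show that $\Psi(\sigma)=\Psi^j(\sigma)$ and $g\in\partial\Psi(\sigma)$.

By the chain rule, $g=g_0y_1+g'$, where $(g_0,g')\in\partial\Theta^j(W^j(\sigma),\sigma)$, $g_0\ge0$, and $y_1$ attains the maximum defining $W^j(\sigma)$. Let $y_2=\sigma-\sum_{u\in\mathcal U_j}t_uu$, where $t$ attains the corresponding minimum.

By (3.6), $y_1$ is feasible in the maximum defining $W$. Since $W\le W^j$, we get $W(\sigma)=W^j(\sigma)$ and $y_1\in\partial W(\sigma)$. Hence $g$ is a subgradient of $\Theta^j(W(\cdot),\cdot)$ at $\sigma$, and this function is a minorant of $\Psi$. For every hidden $u$,

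$$|\langle u,\sigma\rangle|\le\rho\|y_2\|+\rho^2\|t\|_1=\rho W(\sigma).$$

Thus $\ell_i(\sigma)\le2\rho W(\sigma)$ for $i>j$, and the minorant is exact at $\sigma$. □

Fix the seed of the method, and put $R=\lfloor\delta_0mn/(16w)\rfloor$. The *modified run* consists of epochs $j=1,\dots,k-1$. In epoch $j$, the calls are answered by $F^j$. An epoch ends just before its $(R+1)$st reading. If the method stops, or attempts more than $T$ calls in one epoch, the run stays in a terminal state. We will show that w.h.p. (3.6) holds for all calls of this run.

### 3.4 Products cannot be prepared in advance

Let $\mathcal S_j$ be the span of the query points of epoch $j$. Let $\Xi$ be a fixed 1-net of the ball of radius $3\lambda$ in $E$. Let $\mathcal O_j$ be a 1-net of the ball of radius $e^{7wkT}$ in the span of $Av_1,\dots,Av_{j-1}$ and of all query points from earlier epochs. By (P4), we can take $|\Xi|\le(7\lambda)^n$ and $\ln|\mathcal O_j|=O(wk^2T^2)$.

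Denote by $\mathcal B_j$ the event that, for some $\xi\in\Xi$ and $o\in\mathcal O_j$,

$$\langle\xi,v_j\rangle\ge C_1-2,\qquad\operatorname{dist}(A\xi-o,\mathcal S_j)\le6.\tag{3.7}$$

**Lemma 6** $\Pr(\mathcal B_j)\le2/m$.

**Proof:** Call $A$, $H$, and the triples $(v_i,z_i,z_i')$, $i<j$, the *past*. The past determines $\mathcal O_j$ and the state at the start of epoch $j$. The epoch itself depends in addition on $(v_j,z_j)$.

Draw independent copies $(v^l,z^l)$, $l=0,\dots,w$, of this pair. For a memory state $q$, run epoch $j$ from $q$ with each copy, and let $\mathcal S(q)$ be the span of all resulting query points. Let $\mathcal E$ be the event that there are a state $q$ and vectors $\xi^0,\dots,\xi^w\in\Xi$ such that, for $l=1,\dots,w$,

$$\operatorname{dist}\big(\xi^l,\operatorname{span}\{\xi^0,\dots,\xi^{l-1}\}\big)\ge C_1-3,\qquad\operatorname{dist}\big(A(\xi^l-\xi^0),\mathcal S(q)\big)\le12.\tag{3.8}$$

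*Upper bound for $\Pr(\mathcal E)$.* Fix $q$ and vectors $\xi^l$ satisfying the first condition in (3.8). Condition on $H$, on $HAP$, and on all vectors $v,z,z'$, including the copies. This fixes the oracles of all $w+1$ runs. Condition further on the entries read in these runs. This fixes $\mathcal S(q)$.

Now $A$ is Gaussian, with covariance equal to $\frac1m$ times the projector onto

$$\mathcal D=\{Y\in\mathbb R^{m\times n}:\ HYP=0,\ Y\text{ vanishes at all entries read}\}.$$

At most $(w+1)R/(\delta_0n)\le m/8$ rows contain more than $\delta_0n$ entries read. Let $\mathcal G$ be the space of vectors in $\ker H$ that vanish on these rows and are orthogonal to $\mathcal S(q)$. Its dimension is

$$g\ge\tfrac m2-\tfrac m8-(w+1)T\ge\tfrac m4 .$$

Write the matrix with columns $\xi^l-\xi^0$ as $ZU$. Here $Z$ has orthonormal columns in $E$, and $U$ is triangular with diagonal entries at least $C_1-3$.

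Take any $V\in\mathbb R^{m\times w}$ with columns in $\mathcal G$. Applying (3.2) to each nonzero row of $VZ^T$, we find $Y$ that vanishes at the entries read and satisfies $YP=VZ^T$ and $\|Y\|_F\le C_0\|V\|_F$. Since $HV=0$, we have $Y\in\mathcal D$. Therefore

$$\operatorname{Var}\langle V,AZ\rangle\ge\frac{\langle Y,VZ^T\rangle^2}{m\|Y\|_F^2}\ge\frac{\|V\|_F^2}{C_0^2m}.$$

Hence the density of $P_{\mathcal G}AZU$ on $\mathcal G^w$ is at most $\big(\frac{C_0^2m}{2\pi(C_1-3)^2}\big)^{gw/2}$. The second condition in (3.8) puts each column of this matrix in a ball of radius 12, whose volume is at most $(288\pi e/g)^{g/2}$. For large $C_1$, the probability of this is at most

$$\Big(\frac{576\,e\,C_0^2}{(C_1-3)^2}\Big)^{gw/2}\le e^{-2mw}.$$

A union bound over the states and the vectors $\xi^l$ gives

$$\Pr(\mathcal E)\le e^{-mw}(7\lambda)^{n(w+1)}.\tag{3.9}$$

*Lower bound for $\Pr(\mathcal E)$.* Call a past *bad* if, given this past, $\mathcal B_j$ has probability greater than $1/m$. For a bad past, there is a single $o\in\mathcal O_j$ for which (3.7) holds, with some $\xi$, with probability at least $p_0=1/(m|\mathcal O_j|)$. By (3.1), $\ln(2/p_0)$ and $w$ are at most small multiples of $n/\lambda^2$.

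Run the copies one by one from the actual starting state. Require that copy $l$ satisfies (3.7) with this $o$ and some $\xi^l$. Require also that the projection of $v^l$ onto $\operatorname{span}\{\xi^0,\dots,\xi^{l-1}\}$ has norm at most $\frac1{3\lambda}$. By (P2), the second requirement fails with conditional probability at most $p_0/2$. Thus all requirements hold with probability at least $(p_0/2)^{w+1}\ge e^{-n(w+1)}$.

These requirements imply (3.8). Indeed, $\|\xi^l\|\le3\lambda$, so the component of $\xi^l$ orthogonal to the previous vectors has scalar product at least $C_1-3$ with $v^l$. The vector $o$ cancels in the differences.

Comparing with (3.9), we see that a bad past has probability at most $e^{-mw}(7e\lambda)^{n(w+1)}\le1/m$. □

### 3.5 The next link stays hidden

**Lemma 7** *W.h.p., either $\mathcal B_j$ occurs, or (3.6) holds for all calls of epoch $j$.*

**Proof:** For $i>j$, the triple $(v_i,z_i,z_i')$ is independent of $A$, $H$, and the test vectors of epoch $j$. Hence (3.6) for $a_i$ and $b_i$ follows from (3.3), (P1), and (P2). It remains to treat $a_j$.

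Condition on all $v_i$, and on a matrix $A$ satisfying the first and last inequalities in (3.3). Then the matrix

$$\mathbf G=(G',z_1,\dots,z_k,z_1',\dots,z_k')$$

has independent $N(0,\frac1m)$ entries. We have $Hs=\mathbf G\hat s$, $a_i=\mathbf G\hat a_i$, and $b_i=\mathbf G\hat b_i$, where

$$\hat s=(\Sigma^{1/2}s,0,0),\qquad\hat a_i=(\lambda\Sigma^{1/2}Av_i,-e_i,\tfrac1\lambda e_i),\qquad\hat b_i=(\lambda\Sigma^{1/2}Av_i,e_i,0).$$

By (3.4), $\|\hat a_j\|^2\le3$, $\|\hat b_j\|^2\le2$, and $|\langle\hat a_j,\hat b_j\rangle|\le4\lambda^{-2}$.

The modified run can be simulated by adaptive measurements of $\mathbf G$. Each visible vector and each product $Hs$ is a *right* measurement $\mathbf Gy$. Each gradient needs in addition one *left* measurement $\mathbf G^Ty$. Let $\mathcal R$ and $\mathcal L$ be the current spans of the right and left directions.

*Step 1. If $\mathcal B_j$ does not occur, then $\|P_{\mathcal R}\hat a_j\|\le C_1/\lambda$ until the end of epoch $j$.*

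Suppose this inequality fails. Then there is a unit vector

$$y=\hat s+\sum_{i<j}\alpha_i\hat a_i+\sum_{i\le j}\beta_i\hat b_i\qquad\text{with}\qquad\langle y,\hat a_j\rangle>C_1/\lambda,$$

where $s$ is in the span of all query points so far. The last $2k$ coordinates of $y$ show that $|\beta_j|\le1$, and that $|\alpha_i|\le\lambda$ and $|\beta_i|\le\lambda+1$ for $i<j$.

The vector $y'=y-\beta_j\hat b_j$ has $\|y'\|\le3$ and $\langle y',\hat a_j\rangle\ge(C_1-1)/\lambda$. Its first block is $\Sigma^{1/2}s'$, where

$$s'=s+\lambda\sum_{i<j}(\alpha_i+\beta_i)Av_i .$$

Put $\xi=\lambda^2PA^T\Sigma s'\in E$. By the definition of $\Sigma$, we have $s'-A\xi=\Sigma s'$. Consequently,

$$\|s'-A\xi\|^2+\lambda^{-2}\|\xi\|^2=\langle\Sigma s',s'\rangle\le9,\qquad\langle\xi,v_j\rangle=\lambda\langle y',\hat a_j\rangle\ge C_1-1.$$

In particular, $\|s\|$ and $\|s'-s\|$ are $O(k\lambda^2)\le m$.

Expand $s$ in a basis of $t\le kT$ query points. After multiplication by $2^w$, these points have integer coordinates bounded by $4^w$. By Cramer's rule, the coefficients are at most $t!\,4^{wt}m$ in absolute value. Since $m\le e^w$, we can write $s'=o+s''$, where $s''\in\mathcal S_j$ and $o$ lies in the ball covered by $\mathcal O_j$. Replacing $\xi$ and $o$ by the nearest points of their nets gives (3.7). This proves Step 1.

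*Step 2. While $\|P_{\mathcal R}\hat a_j\|\le C_1/\lambda$, the vector $a_j$ is unpredictable.*

Given the measurements, $\mathbf G$ is known except for the block $P_{\mathcal L^\perp}\mathbf GP_{\mathcal R^\perp}$, which is still a centered Gaussian block. Consider the conditional mean $\bar a$ of $a_j$.

A right measurement with a new unit direction $d\perp\mathcal R$ adds to $\bar a$ the vector $\langle d,\hat a_j\rangle P_{\mathcal L^\perp}\mathbf Gd$. Conditionally, this vector is a centered Gaussian with covariance at most $\frac1m\langle d,\hat a_j\rangle^2I$. The sum of the numbers $\langle d,\hat a_j\rangle^2$ is $\|P_{\mathcal R}\hat a_j\|^2$. Stop just before this sum exceeds $C_1^2/\lambda^2$.

By the exponential martingale inequality, the sum of these increments ever exceeds $2C_1/\lambda$ in a fixed unit direction with probability at most $e^{-2m}$. Take a union bound over a $\frac12$-net of at most $5^p$ directions. W.h.p., the norm of the sum stays below $4C_1/\lambda$.

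A left measurement adds to $\bar a$ a unit vector multiplied by a centered Gaussian number of variance at most $3/m$. There are at most $kT$ of these. By (3.1), w.h.p. their total norm is at most $1/\lambda$.

Finally, each test vector $y_i$ is determined by the measurements already made. Conditionally, $\langle a_j-\bar a,y_i\rangle$ is a centered Gaussian with variance at most $3\|y_i\|^2/m$. Hence, w.h.p.,

$$|\langle a_j,y_i\rangle|\le\frac{4C_1+2}{\lambda}\|y_i\|\le\rho\|y_i\|,$$

provided that $C_2\ge8(4C_1+2)$. □

**Proof of Theorem 2:** Suppose that the method always reads at most $(k-1)R$ entries. Fix its seed. By Lemmas 5–7, with probability at least $0.95$ the problem is admissible and all answers in the modified run equal the true ones. In this case the two runs coincide, and the method stops by the end of epoch $k-1$.

The output of the modified run, taken to be zero if there is none, does not depend on $(v_k,z_k,z_k')$. By Lemma 4, w.h.p. it is not an $\epsilon$-solution. Thus, for every seed, with probability at least $0.9$ the problem is admissible and the method fails on it. Averaging over the seed, we contradict the assumed guarantee. It remains to note that $(k-1)R\ge c\,mn/(w\sqrt\epsilon)$ for small $c$. □

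## 4 Concluding remarks

For large tall dense matrices, the bound $1/\epsilon$ describes the number of matrix-vector products, but it overstates the arithmetic cost of problem (1.1). The equivalent of $\tilde O(\epsilon^{-1/2})$ passes is sufficient, and within the class of Corollary 1 it is necessary up to logarithms. These results have four limitations.

- The lower-order terms in (1.5) are large. The method gives no gain for square matrices, and we have not tested it numerically.
- Bound (1.5) depends on $\|A\|$, so (1.4) remains better when the columns are very short.
- Theorem 2 allows only about $\epsilon\sqrt{n/w}$ oracle calls. It does not cover methods that call the oracle after each column, as ACDM does.
- The lower bound weakens in proportion to the available memory.

We do not know whether many oracle calls, or a much larger memory, can reduce the exponent below $1/2$.

## References

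[1] K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. *J. Comput. System Sci.*, **43** (1991).

[2] A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, **16** (2006).

[3] H. Bauschke, R. Goebel, Y. Lucet, and X. Wang. The proximal average: basic theory. *SIAM J. Optim.*, **19** (2008).

[4] A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Comput.*, **11** (1982).

[5] S. Bubeck, Q. Jiang, Y.T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS* (2019).

[6] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. *SODA* (2024).

[7] Y. Carmon, Y. Jin, A. Sidford, and K. Tian. Variance reduction for matrix games. *NeurIPS* (2019).

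[8] D. Chakraborty, L. Kamma, and K.G. Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. *STOC* (2018).

[9] K. Clarkson and D. Woodruff. Low rank approximation and regression in input sparsity time. *STOC* (2013).

[10] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345 (2026).

[11] J. Duchi, P. Bartlett, and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*, **22** (2012).

[12] R. Gray and T. Stockham. Dithered quantizers. *IEEE Trans. Inform. Theory*, **39** (1993).

[13] B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, **73** (1967).

[14] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving zero-sum games with fewer matrix-vector products. *FOCS* (2025).

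[15] B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR, Ser. Mat.*, **41** (1977).

[16] A. Marsden, V. Sharan, A. Sidford, and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT* (2022).

[17] M. Menart, A. Nikolov, and O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827 (2026).

[18] A. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, **8** (1992).

[19] Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, **103** (2005).

[20] Yu. Nesterov and S. Stich. Efficiency of accelerated coordinate descent method on structured optimization problems. CORE Discussion Paper 2016/03.

[21] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, **22** (1994).

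[22] R.T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.*, **1** (1976).

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press (2018).

[24] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NIPS* (2016).
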